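# The k-Step Solution Property Beyond Sparsity n/log n: Designed Matrices for Nonnegative Signals with Random Support

Claude

*Autonomous unpublished manuscript*

## Abstract

The Homotopy method for $\ell_1$ minimization has the *k-step solution property* when it reaches a $k$-sparse solution in $k$ steps. For $d\times n$ Gaussian matrices, Donoho and Tsaig observed that this property breaks down near $k=d/(2\log n)$, even for nonnegative signals. We show that, for nonnegative signals with random support, suitably designed matrices do much better.

Fix an integer $m\ge1$ and $\delta\in(1-1/m,1)$. For large $n$ we construct matrices with at most $\delta n$ rows for which the property holds with high probability up to $k=cn/(\log n)^{1/(2m)}$. It holds simultaneously for all nonnegative signals on the chosen support. Any fixed density $k/n<1$ can be reached with a null space of dimension of order $n/\log\log n$.

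We also prove limits on this simultaneous property. They apply to matrices which, apart from a constant row, have unit columns, bounded norm and small positive inner products. In this class the order $n/\sqrt{\log n}$ is optimal for every $\delta<1/2$, while $n/(\log n)^{1/4}$ is attainable for every $\delta>1/2$. If the negative inner products are small too, some power of $\log n$ is lost at every $\delta<1$. All results are asymptotic, and the constants are far from practical.

**Key Words and Phrases:** Homotopy. LARS. LASSO. Nonnegative Signals. Support Recovery. Concatenated Codes. Stieltjes Matrices.

## 1 Introduction

Let $A$ be a $d\times n$ matrix with $d<n$, and let $y=Ax_0$, where $x_0$ has $k$ nonzero entries. The Homotopy algorithm [7, 15] computes a solution of $Ax=y$ with least $\ell_1$ norm by following the minimizer of

$$(D_\lambda)\qquad \min_x\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1$$

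as $\lambda$ decreases to zero. Each step inserts an index into an active set or removes one. At least $k$ steps are needed to reach $x_0$. When $k$ steps suffice, the algorithm has the *k-step solution property* of Donoho and Tsaig [5].

### 1.1 The Logarithmic Threshold

The property is proved in [5] for $k\le(\mu^{-1}+1)/2$, where $\mu$ is the coherence of $A$. For matrices with independent random columns, the experiments in [5] place its breakdown at $d/(2\log n)$. They find the same threshold for Gaussian, random-sign and nonnegative coefficients.

The $k$-step property forces $(D_\lambda)$ to select exactly the right support for small $\lambda$. For Gaussian matrices, exact selection requires about $2k\log(n-k)$ rows [19]. Thus, when $d$ is proportional to $n$, $\ell_1$ minimization succeeds up to $k$ of order $n$, but the $k$-step property holds only up to order $n/\log n$.

Partial orthogonal matrices performed markedly better in [5], which raises the question of how much a good choice of matrix can gain. We study this question for nonnegative signals, the case used in many of those experiments.

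### 1.2 Main Results

**Definition 1** *A set $S\subset\{1,\dots,n\}$ is a* fast support *for $A$ if, for every $x_0\ge0$ supported in $S$, Homotopy applied to $(A,Ax_0)$ returns $x_0$ after $\|x_0\|_0$ steps. We write $\pi_k(A)$ for the probability that a uniformly random $k$-set is fast.*

Here Homotopy is the ordinary algorithm, with no sign constraint. Subsets of fast supports are fast.

#### 1.2.1 Constructions

**Theorem 1** *Fix an integer $m\ge1$ and $\delta\in(1-1/m,1)$. There is $c>0$ such that, for all large $n$, some matrix $A$ with $n$ unit columns and at most $\delta n$ rows satisfies*

$$\pi_k(A)\ge1-\frac1n\qquad\text{for all }k\le\frac{c\,n}{(\log n)^{1/(2m)}}.$$

So the exponent of the logarithm is at most $1/2$ for every $\delta$, at most $1/4$ for $\delta>1/2$, and at most $1/6$ for $\delta>2/3$. It tends to zero as $\delta\to1$. If $d/n$ may approach one very slowly, the sparsity can be linear.

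**Theorem 2** *Fix $\rho\in(0,1)$. For all large $n$ there is a $d\times n$ matrix $A$ with unit columns such that $\pi_k(A)\ge1-1/n$ for all $k\le\rho n$, and*

$$n-d\ \ge\ \bigl(2\log(1/\rho)-o(1)\bigr)\frac{n}{\log\log n}.$$

#### 1.2.2 Limits

Write $J$ for an all-ones matrix and $\|\cdot\|$ for the spectral norm.

**Definition 2** *The* nearly obtuse class $\mathcal O(\beta,\mu)$ *consists of the matrices $A$ with $A^TA=aG+bJ$, where $a>0$, $b\ge0$, and $G$ is positive semidefinite with*

$$G_{ii}=1,\qquad \|G\|\le\beta,\qquad G_{ij}\le\mu\quad(i\ne j).$$

The term $bJ$ allows a constant row. The class contains every matrix with unit columns, coherence at most $\mu$, and $\|A\|^2\le\beta$. We will see that it also contains the matrices of Theorem 1, with $\beta=\beta(m,\delta)$ and $\mu=O(1/\log n)$.

**Theorem 3** *Fix $\delta\in(0,1)$ and $\beta\ge1$. There are $\mu,C,\gamma>0$ such that the following hold as $n\to\infty$, uniformly over $A\in\mathcal O(\beta,\mu)$ with at most $\delta n$ rows.*

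*(a) If $\delta<1/2$ and $k\ge Cn/\sqrt{\log n}$, then $\pi_k(A)\to0$.*

*(b) If also $G_{ij}\ge-\mu$ for all $i\ne j$, and $k\ge n/(\log n)^\gamma$, then $\pi_k(A)\to0$. This holds for any $\delta<1$.*

**Remarks:**

- Take $\beta$ large and then $\mu$ small. For $\delta<1/2$, Theorems 1 and 3(a) show that the best threshold in $\mathcal O(\beta,\mu)$ is $\Theta(n/\sqrt{\log n})$. For $\delta>1/2$ it is $\Omega(n/(\log n)^{1/4})$. The optimal exponent in this class therefore jumps at $\delta=1/2$.
- Theorem 1 does not depend on extreme ill-conditioning. On the supports certified by its proof, the least singular value of $A_S$ is $\Omega(1/\sqrt{\log n})$.
- Theorem 3 concerns Definition 1, which covers all nonnegative signals on a support. We prove no converse for a single amplitude distribution, or for arbitrary matrices.

### 1.3 An Illustration: Correcting One-Sided Errors

As in [5, §1.6], use the null space of $A$ as a code over the reals. Suppose a codeword $w$ is received as $w+x_0$, where $x_0\ge0$ has $k$ nonzeros in uniformly random positions. The decoder applies Homotopy to $A(w+x_0)=Ax_0$. Theorem 1 with $m=4$, and Theorem 2, give the following.

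**Corollary 1** *For large $n$, a code of rate $1/5$ corrects up to $cn/(\log n)^{1/8}$ such errors. A code of rate $(2\log(1/\rho)-o(1))/\log\log n$ corrects up to $\rho n$ of them. In both cases, with probability at least $1-1/n$, decoding takes exactly one Homotopy step per error, whatever the error sizes.*

### 1.4 Relation to Earlier Work

We know of no published family of matrices with $d\le\delta n$, for fixed $\delta<1$, for which the $k$-step property or exact support selection by $(D_\lambda)$ holds on random supports of size $k\gg n/\log n$.

- *Support recovery.* Wainwright [19] found the Gaussian threshold, and Omidiran and Wainwright [14] showed that sparsified matrices match it. The guarantee of Candès and Plan [4] for incoherent designs and random signs is also of order at most $d/\log n$.
- *Monotone paths.* Lemma 1 is a one-signed form of the positive cone condition of Efron et al. [7]; see also [6]. The mechanism behind it is classical in linear complementarity [16]. Lemma 2 is the condition of Fuchs [9].
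- *Known signs.* Stallrich et al. [17] showed that a constant positive correlation between columns helps the Lasso when the signs are known. A common component is also exploited in [2]. Our gain comes mainly from negative correlations.
- *Codes.* The two-level design borrows the idea of concatenation [8]. Its outer level uses the two-weight code of an elliptic quadric [3], whose graph has parameters like those in [1]. We stack randomly permuted copies of it, in the manner of Gallager [10].
- *Spectral bounds.* The third-moment argument for Theorem 3(a) is related to bounds for codes just beyond the Plotkin range [18], and to Balla's spectral treatment of that problem. The deletion and walk-counting argument for Theorem 3(b) follows [11, 13].

### 1.5 Contents

Section 2 gives a sufficient condition and a necessary condition for a support to be fast. Section 3 presents the two-level construction. Section 4 supplies its outer level and proves Theorems 1 and 2. Section 5 proves Theorem 3, and Section 6 concludes.

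## 2 The Homotopy Algorithm

Put $K=A^TA$, and let $K_T$ denote its principal submatrix on $T$. A vector $x$ solves $(D_\lambda)$ exactly when the correlations $c=K(x_0-x)$ satisfy

$$\|c\|_\infty\le\lambda,\qquad c_i=\lambda\,\mathrm{sgn}(x_i)\ \text{ whenever }x_i\ne0. \tag{2.1}$$

As in [5], indices that tie are inserted in separate steps. Inequalities between vectors are entrywise. When $K_I$ is invertible, set

$$v_I(j)=K_{jI}K_I^{-1}\mathbf 1 .$$

**Lemma 1** *Suppose $K$ has nonnegative entries. Suppose also that, for every $j$ and every nonempty $T\subset S\cup\{j\}$, the matrix $K_T$ is invertible and $K_T^{-1}\mathbf 1>0$. Then $S$ is fast.*

**Proof.** The hypothesis passes to subsets, so we may assume that $x_0$ is positive on all of $S$. Let $I\subset S$ be nonempty and $j\notin I$. By block inversion, the $j$-th entry of $K_{I\cup\{j\}}^{-1}\mathbf 1$ is $1-v_I(j)$ divided by a positive Schur complement. Hence

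$$0\le v_I(j)<1\quad(j\notin I),\qquad v_I(j)=1\quad(j\in I). \tag{2.2}$$

We build a path using only the columns in $S$. Start from $x=0$ and $\lambda=\max_{i\in S}c_i>0$, with $I=\{i\in S:c_i=\lambda\}$. Decrease $\lambda$ at unit speed, and move $x_I$ with velocity $K_I^{-1}\mathbf 1>0$. This preserves $c_I=\lambda\mathbf 1$. Whenever another $i\in S$ reaches $c_i=\lambda$, insert it into $I$.

At $\lambda=0$ we have $c_S\le0$ and $x^Tc=0$. Therefore $(x_0-x)^TK(x_0-x)=x_0^Tc\le0$, and so $x=x_0$. Every index of $S$ has been inserted once, and none has been removed.

Since $c=0$ at the endpoint, for every $j$ we have

$$c_j(\lambda)=\int_0^\lambda v_{I(u)}(j)\,du .$$

By (2.2), $0\le c_j(\lambda)\le\lambda$, and $c_j(\lambda)<\lambda$ for $j\notin S$. So the path satisfies (2.1). All minimizers of $(D_\lambda)$ have the same residual, and hence are supported in $S$. As $K_S$ is invertible, the minimizer is unique. Our path is therefore the Homotopy path. □

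**Lemma 2** *If $S$ is fast, $U\subset S$, and $K_U$ is invertible, then $v_U(j)\le1$ for all $j$.*

**Proof.** Take $x_0$ to be the indicator of $U$. Homotopy reaches it in $|U|$ steps, so it inserts no index outside $U$. For small $\lambda$, (2.1) then gives $x_U=\mathbf 1-\lambda K_U^{-1}\mathbf 1$ and $\lambda v_U(j)=c_j\le\lambda$. □

We will use two standard facts about a positive definite matrix $Y$. First, for $b\ge0$,

$$(Y+bJ)^{-1}\mathbf 1=\frac{Y^{-1}\mathbf 1}{1+b\,\mathbf 1^TY^{-1}\mathbf 1}. \tag{2.3}$$

Second, if the off-diagonal entries of $Y$ are nonpositive, then

$$Y^{-1}\mathbf 1>0. \tag{2.4}$$

Indeed, for $\sigma=\|Y\|$, every term of the convergent series $Y^{-1}=\sigma^{-1}\sum_{r\ge0}(I-Y/\sigma)^r$ has nonnegative entries.

## 3 Fast Solution with Simplex Groups

By (2.3) and (2.4), we should look for a Gram matrix whose off-diagonal entries become nonpositive when constants are subtracted on blocks. It must have a large null space. Yet, after the subtraction, it must remain positive definite on typical supports.

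The $m$ vertices of a centered regular simplex are pairwise obtuse and span only $m-1$ dimensions. A support sees their linear dependence only if it contains all $m$ of them. At density $p$, this has probability about $p^m$. We resolve these rare dependences with a second, much sparser problem.

**Definition 3** *An* outer matrix *of order $M$ and level $h$ is a positive semidefinite $M\times M$ matrix*

$$H=I-N+\kappa J,\qquad\kappa\ge0,$$

*where $N$ is symmetric and entrywise nonnegative, has zero diagonal, and satisfies $\|N_U\|\le1/2$ whenever $|U|\le h$.*

Since $N$ is nonnegative, its norm is its largest eigenvalue. Hence $\|N\|\le\Lambda:=1+\kappa M$.

### 3.1 One Block

A *block* consists of $M$ *groups* of $m$ indices each. Put $\epsilon^2=1/(10\Lambda^2m^2)$ and

$$W=I_M\otimes(I_m-J_m/m)+\epsilon^2H\otimes J_m,\qquad Z=W-\epsilon^2\kappa J. \tag{3.1}$$

Then $W$ is positive semidefinite, and its rank is at most $(m-1)M+\operatorname{rank}H$. Its diagonal entries all equal $\omega=1-1/m+\epsilon^2(1+\kappa)\le2$.

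The off-diagonal entries of $Z$ are $\epsilon^2-1/m$ within a group, and $-\epsilon^2N_{gg'}$ between groups $g$ and $g'$. All are nonpositive.

**Lemma 3** *If a subset $T$ of a block contains at most $h$ complete groups, then $Z_T\succeq(\epsilon^2/4)I$.*

**Proof.** Let $x$ be supported in $T$. Write $x_g$ for its restriction to group $g$, and $u_g=\mathbf 1^Tx_g$. Split $u=u'+u''$, where $u'$ is supported on the groups contained in $T$ and $u''$ on the others. Then

$$x^TZx=V+\epsilon^2u^T(I-N)u,\qquad V=\sum_g\Bigl(\|x_g\|_2^2-\frac{u_g^2}{m}\Bigr).$$

Each term of $V$ is nonnegative. For an incomplete group, $u_g^2\le(m-1)\|x_g\|_2^2$, so its term is at least $u_g^2/m^2$. Thus $V\ge\|u''\|_2^2/m^2$. Also,

$$u^TNu\le\tfrac12\|u'\|_2^2+2\Lambda\|u'\|_2\|u''\|_2+\Lambda\|u''\|_2^2\le\tfrac34\|u'\|_2^2+5\Lambda^2\|u''\|_2^2 .$$

Since $5\Lambda^2\epsilon^2=1/(2m^2)$, we obtain

$$x^TZx\ge\frac V2+\frac{\epsilon^2}4\|u\|_2^2\ge\frac{\epsilon^2}4\Bigl(V+\frac{\|u\|_2^2}m\Bigr)=\frac{\epsilon^2}4\|x\|_2^2 .\qquad□$$

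### 3.2 Many Blocks

Let $G$ be the leading $n\times n$ submatrix of a block-diagonal matrix with $\lceil n/(mM)\rceil$ blocks, each equal to $W/\omega$. Choose $A$, with as few rows as possible, so that

$$A^TA=(G+J)/2 .$$

The columns of $A$ have unit length, and its number of rows satisfies

$$d\le\Bigl(1-\frac1m+\frac{\operatorname{rank}H}{mM}\Bigr)n+mM+1. \tag{3.2}$$

**Lemma 4** *If $h\ge2\log n$ and $(k/n)^m\le h/(e^2M)$, then $\pi_k(A)\ge1-1/n$.*

**Proof.** Suppose $S$ contains fewer than $h$ complete groups in each block, and let $T\subset S\cup\{j\}$. In each block, Lemma 3 and (2.4) show that the restriction $Y$ of $Z$ to $T$ is positive definite and satisfies $Y^{-1}\mathbf 1>0$. By (2.3), these two properties pass to the restriction of $W$, and hence to $G_T$. A second use of (2.3) passes them to $K_T$.

Since $|G_{ij}|\le1$, the entries of $K$ are nonnegative. Lemma 1 shows that $S$ is fast. We note also that $K_S\succeq(\epsilon^2/16)I$.

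A random $k$-set contains $h$ specified groups with probability at most $(k/n)^{mh}$. There are at most $n$ blocks, so our supposition fails with probability at most

$$n\binom Mh\Bigl(\frac kn\Bigr)^{mh}\le n\Bigl(\frac{eM}h\Bigl(\frac kn\Bigr)^m\Bigr)^h\le ne^{-h}\le\frac1n .\qquad□$$

An ordinary incoherent frame provides an outer matrix of rank $O(h^2)$. With that choice, Lemma 4 already gives Theorem 1 with exponent $1/m$. We now reduce the rank to $O(h^{3/2})$, which halves the exponent.

## 4 The Outer Matrix

### 4.1 A Graph from a Quadric

Let $q$ be an odd prime and $\nu$ a nonsquare in $\mathbb F_q$. On $\mathbb F_q^4$ define

$$Q(z)=z_1^2-\nu z_2^2+z_3z_4 .$$

Let $\Gamma$ be the adjacency matrix of the graph joining distinct points $z,z'$ when $Q(z-z')=0$. Put

$$\Phi=(q-1)I-\Gamma+J/q .$$

**Lemma 5** *The following hold.*

*(i) $\Phi/q^2$ is an orthogonal projection of rank at most $q^3$.*

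*(ii) $\|\Gamma_U\|\le2q$ whenever $|U|\le q^2$.*

*(iii) Let $x\ge0$, $\|x\|_2\le1$ and $\|x\|_1\le q$. Then $(\Gamma x)_z\ge2$ for at most $2q^3$ points $z$ outside the support of $x$.*

**Proof.** Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. Let $\langle w,z\rangle=Q(w+z)-Q(w)-Q(z)$, which is a nondegenerate bilinear form.

The norm form $z_1^2-\nu z_2^2$ takes the value zero once and every other value $q+1$ times. Hence $\sum_z\psi(aQ(z))=(-q)\cdot q=-q^2$ for $a\ne0$. Completing the square gives $aQ(z)+\langle w,z\rangle=aQ(z+w/a)-Q(w)/a$. Therefore

$$f(w):=\sum_{Q(z)=0}\psi(\langle w,z\rangle)=\frac1q\sum_{a,z}\psi\bigl(aQ(z)+\langle w,z\rangle\bigr)=q^3\,1_{\{w=0\}}-q^2\,1_{\{Q(w)=0\}}+q .$$

The matrix $(f(w-w'))$ thus equals $q^2\Phi$. By orthogonality of characters, it is $q^4$ times a projection of rank $f(0)=q^3-q^2+q$. This proves (i).

It follows that $\Gamma\preceq(q-1)I+J/q$. Since $\Gamma$ is nonnegative, (ii) follows.

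For (iii), part (i) and $x^T\Gamma x\ge0$ give

$$\|\Phi x\|_2^2=q^2x^T\Phi x\le q^2\bigl(q-1+\|x\|_1^2/q\bigr)\le2q^3 .$$

At each point counted in (iii), $(\Phi x)_z=\|x\|_1/q-(\Gamma x)_z\le-1$. □

### 4.2 Removing Small Dependences

The graph has cliques of size $q$, so $\Phi/(q-1)$ alone has level less than $q$. We average randomly permuted copies to remove this defect. Set $\theta=160^{-2}$ and $t=6/\theta$.

**Lemma 6** *For every sufficiently large prime $q$ there is an outer matrix of order $q^4$ and level $\lfloor\theta q^2\rfloor$, with $\kappa=1/(q(q-1))$, rank at most $tq^3$, and norm at most $2q$.*

**Proof.** Obtain $\Gamma^1,\dots,\Gamma^t$ by relabelling the vertices with independent uniform permutations. Put

$$N=\frac1{t(q-1)}\sum_{a=1}^t\Gamma^a .$$

Then $I-N+\kappa J$ is the average of $t$ permuted copies of $\Phi/(q-1)$. Lemma 5(i) gives every claim except the level.

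Suppose the level is too small. Then some unit vector $x\ge0$ with at most $\theta q^2$ nonzeros has $x^TNx>1/2$. Delete its entries below $q^{-2}$. This moves $x$ by at most $1/q$, and by Lemma 5(ii) it changes $x^TNx$ by at most $6/q$. Round the remaining entries down to powers of two. The resulting vector satisfies $\|x\|_2\le1$ and $x^TNx\ge1/16$.

List its support as $i_1,i_2,\dots$, with weights $\xi_1\ge\xi_2\ge\cdots$, and define

$$Y_{r,a}=\sum_{r'<r}\Gamma^a_{i_ri_{r'}}\xi_{r'} .$$

Then

$$\sum_{r,a}\xi_rY_{r,a}=\frac{t(q-1)}2x^TNx\ge\frac{tq}{40},\qquad \sum_{r,a}Y_{r,a}^2\le4tq^2,$$

where the second bound uses Lemma 5(ii).

Call $(r,a)$ *heavy* if $Y_{r,a}\ge2$. The other pairs contribute at most $2t\|x\|_1\le tq/80$ to the first sum. Let $n_r$ be the number of heavy pairs with first index $r$. Cauchy–Schwarz gives

$$\sum_rn_r\xi_r^2\ge\frac{(tq/80)^2}{4tq^2}=6\ge6\sum_r\xi_r^2 .$$

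The $\xi_r$ are nonincreasing. By summation by parts, there is therefore an $s\ge1$ with $n_1+\dots+n_s\ge6s$.

We now show that such a prefix is unlikely to exist. Fix $s\le\theta q^2$, distinct indices $i_1,\dots,i_s$, and weights with $\sum\xi_r^2\le1$. Reveal the images of these indices under the permutations, in order of $r$. By Lemma 5(iii), each pair is heavy with conditional probability at most $2q^3/(q^4-q^2)\le4/q$. The probability of at least $6s$ heavy pairs is thus at most

$$\binom{ts}{6s}(4/q)^{6s}\le(2t/q)^{6s}.$$

Each index has at most $q^4$ possible values, and each rounded weight has at most $q$. The total probability is at most $\sum_{s\ge1}((2t)^6/q)^s$, which is less than one for large $q$. □

### 4.3 Proofs of Theorems 1 and 2

By Bertrand's postulate, choose a prime $q$ with $3\log n\le\theta q^2\le12\log n$. Put $h=\lfloor\theta q^2\rfloor\ge2\log n$. For an integer $R\le q/t$, let $H$ be any principal submatrix of order $M=Rtq^3$ of the matrix in Lemma 6. It is an outer matrix of level $h$.

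By (3.2) and Lemma 4, there is an absolute constant $c_0>0$ such that

$$d\le\Bigl(1-\frac1m+\frac1{mR}\Bigr)n+mM+1,\qquad \pi_k(A)\ge1-\frac1n\ \ \text{ if }\ \Bigl(\frac kn\Bigr)^m\le\frac{c_0}{R\sqrt{\log n}} .$$

For Theorem 1, fix $R$ so that $1-1/m+1/(mR)<\delta$.

For Theorem 2, take $R=\lceil\log\log n\rceil$ and

$$m=\left\lceil\frac{\log(R\sqrt{\log n}/c_0)}{\log(1/\rho)}\right\rceil=\frac{(1+o(1))\log\log n}{2\log(1/\rho)} .$$

Then $n-d\ge(1-o(1))n/m$, as required. □

### 4.4 Conditioning and Membership in the Class

In Theorem 1 we have $\Lambda=O(q)$, so $\epsilon=\Omega(1/\sqrt{\log n})$. The proof of Lemma 4 now gives the singular value bound stated in Section 1.2.

The off-diagonal entries of $G$ are at most $\epsilon^2\kappa/\omega\le\kappa=O(1/\log n)$. Also $\|G\|\le2+2\|H\|$. To place $A$ in the nearly obtuse class, it remains to choose $H$ with bounded norm.

We use the following result [12, Corollary 1.5]. Suppose $\sum u_iu_i^T\preceq I$ and $\|u_i\|_2^2\le\eta$. Then for every positive integer $r$, the vectors can be partitioned into $r$ classes, each satisfying $\|\sum u_iu_i^T\|\le(r^{-1/2}+\eta^{1/2})^2$. The result is stated there with $\sum u_iu_i^T=I$, which we can arrange by adjoining short vectors.

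Apply it to vectors whose Gram matrix is that of Lemma 6 divided by $2q$, with $\eta=1/q$ and $r=\lfloor q/(Rt)\rfloor$. The largest class has at least $M$ members. Any $M$ of them give $\|H\|\le4q/r+4\le8Rt+4$.

## 5 Limits for Nearly Obtuse Matrices

Let $A\in\mathcal O(\beta,\mu)$ with $\mu\le1$. Since $aG\preceq A^TA$, we have $\operatorname{rank}G\le d$. We first show that frequent fast supports force the positive off-diagonal part of $G$ to be small. We then show that this is incompatible with low rank.

### 5.1 Positive Correlations on a Fast Support

For $\tau>0$, define

$$B_j(\tau)=\{i\ne j:\ \tau/2<G_{ij}\le\tau\}.$$

**Lemma 7** *If $S$ is fast, then $|S\cap B_j(\tau)|\le4\beta/\tau$ for all $j$ and $\tau$.*

**Proof.** Let $T=S\cap B_j(\tau)$, which we may assume nonempty. Choose vectors $g_i$ with Gram matrix $G$. Let $z$ be the projection of $g_j$ onto the cone generated by $\{g_i:i\in T\}$. By Carathéodory's theorem, $z=\sum_{i\in U}w_ig_i$, where $U\subset T$, $w>0$, and the $g_i$ for $i\in U$ are linearly independent.

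Optimality gives $w=G_U^{-1}G_{Uj}$. Put $F=\mathbf 1^TG_U^{-1}\mathbf 1$. By (2.3),

$$v_U(j)=\frac{a\,\mathbf 1^Tw+bF}{a+bF}.$$

Lemma 2 now gives $\mathbf 1^Tw\le1$. Hence $\|z\|_2^2=\sum_iw_iG_{ij}\le\tau$.

On the other hand, the cone contains $z'=\sum_{i\in T}g_i$. Therefore

$$\|z\|_2^2\ge\frac{\langle g_j,z'\rangle^2}{\|z'\|_2^2}\ge\frac{(\tau|T|/2)^2}{\beta|T|}.$$

Comparing the two bounds proves the lemma. □

### 5.2 The Positive Part Is Small

For a symmetric matrix $X$ of order $n'$, write $\|X\|_{(s)}=(\operatorname{tr}|X|^s/n')^{1/s}$. Let $P$ have zero diagonal and off-diagonal entries $\max(G_{ij},0)$.

**Lemma 8** *Fix $\beta\ge1$, $\eta>0$ and an integer $s\ge3$. The following holds for all sufficiently small $\mu$ and large $C$. If $k\ge2Cn/(\log n)^{1/(s-1)}$, then either $\pi_k(A)=o(1)$, or one can delete $o(n)$ indices so that $\|P\|_{(s)}\le\eta$. Both error terms are uniform in $A$.*

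**Proof.** Include each index in a set $S'$ independently with probability $p=C(\log n)^{-1/(s-1)}$. Then $|S'|\le k$ with probability $1-o(1)$. Since subsets of fast supports are fast,

$$\pi_k(A)\le\Pr(S'\text{ is fast})+o(1).$$

Let $\tau$ range over $\mu,\mu/2,\mu/4,\dots$, and put

$$\tau_0=\frac{10\beta}{\log n},\qquad r_\tau=\Bigl\lfloor\frac{4\beta}\tau\Bigr\rfloor+1\le\frac{5\beta}\tau,\qquad \phi_\tau=\min\Bigl(1,\frac{\tau_0}\tau\Bigr),\qquad \Delta_\tau=2r_\tau\max\Bigl(1,\frac{\phi_\tau}p\Bigr).$$

Call $j$ *crowded at $\tau$* if $|B_j(\tau)|\ge\Delta_\tau$. By Lemma 7, $S'$ is not fast if it contains $r_\tau$ points of some $B_j(\tau)$.

*Small scales.* Suppose some $j$ is crowded at some $\tau\le\tau_0$. Then $|S'\cap B_j(\tau)|$ has mean at least $2r_\tau$. By Chernoff's inequality, $S'$ is fast with probability at most $e^{-r_\tau/4}\le n^{-1/10}$.

*Large scales.* Suppose $j$ is crowded at $\tau>\tau_0$. Split $B_j(\tau)$ into $r_\tau$ parts, each of size at least $\phi_\tau/p$. Each part meets $S'$ with probability at least $1-e^{-\phi_\tau}\ge\phi_\tau/2$. All of them do so with probability at least

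$$\exp\Bigl(-\frac{5\beta}\tau\log\frac{2\tau}{\tau_0}\Bigr)\ge e^{-5\beta/\tau_0}=n^{-1/2}.$$

Since $G^2\preceq\beta G$, we have $\sum_iG_{ij}^2\le\beta$. So every set $B_j(\tau)$ at this scale has $O(\log^2n)$ elements. By symmetry, each meets only $O(\log^4n)$ of the others.

If more than $n^{2/3}$ indices are crowded at $\tau$, we can therefore choose $\Omega(n^{2/3}/\log^4n)$ of them with disjoint sets $B_j(\tau)$. By independence, $S'$ is then fast with probability at most $\exp(-\Omega(n^{1/6}/\log^4n))$.

*The remaining case.* There are $O(\log\log n)$ scales above $\tau_0$, so only $o(n)$ indices are crowded at any scale. Delete them, and write $P=\sum_\tau P_\tau$ according to the size of the entries.

Each row of $P_\tau$ has at most $\Delta_\tau$ nonzeros, all at most $\tau$. Thus $\|P_\tau\|\le\Delta_\tau\tau$ and $\|P_\tau\|_{(2)}^2\le\Delta_\tau\tau^2$. It follows that

$$\|P_\tau\|_{(s)}^s\le(\Delta_\tau\tau)^{s-1}\tau\le(10\beta)^{s-1}\Bigl(\tau+\frac{\min(\tau,\tau_0^2/\tau)}{p^{s-1}}\Bigr).$$

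Taking $s$-th roots and summing the geometric series gives

$$\|P\|_{(s)}=O_{s,\beta}\bigl(\mu^{1/s}+(\tau_0/p^{s-1})^{1/s}\bigr).$$

Since $\tau_0/p^{s-1}=10\beta/C^{s-1}$, this is at most $\eta$ for small $\mu$ and large $C$. □

### 5.3 Proof of Theorem 3

We rule out the second alternative of Lemma 8. Suppose it holds, and restrict all matrices to the $n'=(1-o(1))n$ remaining indices. Put

$$D=I-G,\qquad L=D+P .$$

Then $L$ is entrywise nonnegative and has zero diagonal. The eigenvalues of $D$ are at most one, and $\|D\|\le\beta$.

Passing to a principal submatrix does not increase unnormalized Schatten norms. Expanding $(D_U+P_U)^r$ and applying Hölder's inequality therefore gives, for every set $U$ and every integer $1\le r\le s$,

$$|\operatorname{tr}L_U^r-\operatorname{tr}D_U^r|\le\zeta n',\qquad \zeta=(\beta+\eta)^s-\beta^s. \tag{5.1}$$

Once $s$ is fixed, we can make $\zeta$ as small as we wish.

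**(a)** Take $s=3$. Let $\delta'=\operatorname{rank}(G)/n'\le\delta+o(1)$ and $u=1/\delta'-1>1$. The matrix $G-I$ has trace zero, and has the eigenvalue $-1$ with multiplicity $(1-\delta')n'$. Its other eigenvalues exceed $-1$ and have mean $u$. For $x\ge-1$,

$$x^3-u^3-3u^2(x-u)=(x-u)^2(x+2u)\ge0 .$$

Summing over those eigenvalues, we obtain for large $n$

$$-\frac{\operatorname{tr}D^3}{n'}\ge\delta'u^3-(1-\delta')=\frac{(1-\delta')(1-2\delta')}{\delta'^2}\ge1-2\delta .$$

But $\operatorname{tr}L^3\ge0$. This contradicts (5.1) when $\zeta<1-2\delta$.

**(b)** Put $\alpha=(1-\delta)/4$. Choose an integer $v\ge2$ with $3(1-\alpha)^v\le\alpha$, and an odd integer $s>v^2+1$. Take $\gamma=1/s$, so that Lemma 8 applies for large $n$, and arrange that $\zeta<\alpha/2$.

From $\operatorname{tr}L^s\ge0$ we get $\operatorname{tr}D^s\ge-\zeta n'$. The positive eigenvalues of $D$ contribute at most $n'$, so $\operatorname{tr}|D|^s\le(2+\zeta)n'$. Monotonicity of power means and (5.1) give

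$$\operatorname{tr}L^r\le3n'\qquad(1\le r\le s). \tag{5.2}$$

Form $U$ by keeping each index independently with probability $1-\alpha$. The matrix $D_U$ has the eigenvalue one with multiplicity at least $|U|-d$. Since $s-1$ is even,

$$\mathbb E\operatorname{tr}L_U^{s-1}\ge(1-\alpha)n'-d-\zeta n'>2\alpha n' \tag{5.3}$$

for large $n$.

We now bound the same trace as a sum over closed walks, each weighted by the product of its entries of $L$. By (5.2), walks visiting at least $v$ vertices contribute at most $3(1-\alpha)^vn'\le\alpha n'$ in expectation.

Any other walk has length $s-1>v^2$ and so uses some edge at least three times. Removing two copies of that edge leaves a connected multigraph with even degrees on the same vertices. An Euler tour of it is a closed walk of length $s-3$. The original weight is at most $\mu^2$ times the new weight, because all entries of $L$ are at most $\mu$. Each shorter walk arises from at most $v^s$ longer ones.

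By (5.2), these remaining walks contribute at most $3v^s\mu^2n'$. This is less than $\alpha n'$ for small $\mu$, which contradicts (5.3). □

## 6 Conclusions

For nonnegative signals with random support, the threshold $d/(2\log n)$ is not a limit of the Homotopy algorithm. Designed matrices reduce $\log n$ to $\sqrt{\log n}$ at every fixed undersampling ratio. They reduce it to an arbitrarily small power of $\log n$ when the ratio is close enough to one.

Within the nearly obtuse class, and for the simultaneous property of Definition 1, the square root is optimal below $\delta=1/2$ and is not optimal above it. We have not determined the best exponent for $\delta\ge1/2$, nor whether Theorem 3 extends to arbitrary matrices. In particular, we leave open whether the rate $1/\log\log n$ in Corollary 1 can be improved.

## References

[1] N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1, 1994.

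[2] A. M. Bruckstein, M. Elad, and M. Zibulevsky. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. *IEEE Trans. Inform. Theory*, 54, 2008.

[3] R. Calderbank and W. M. Kantor. The geometry of two-weight codes. *Bull. London Math. Soc.*, 18, 1986.

[4] E. J. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 37, 2009.

[5] D. L. Donoho and Y. Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. Manuscript, October 2006.

[6] J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang. A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem. arXiv:1104.3792.

[7] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Ann. Statist.*, 32, 2004.

[8] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

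[9] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory*, 50, 2004.

[10] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[11] Z. Jiang, J. Tidor, Y. Yao, S. Zhang, and Y. Zhao. Equiangular lines with a fixed angle. *Ann. of Math.*, 194, 2021.

[12] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

[13] T. McKenzie, P. M. R. Rasmussen, and N. Srivastava. Support of closed walks and second eigenvalue multiplicity of graphs. *Proc. STOC*, 2021.

[14] D. Omidiran and M. J. Wainwright. High-dimensional subset recovery in noise: Sparsified measurements without loss of statistical efficiency. arXiv:0805.3005.

[15] M. R. Osborne, B. Presnell, and B. A. Turlach. A new approach to variable selection in least squares problems. *IMA J. Numer. Anal.*, 20, 2000.

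[16] J.-S. Pang and R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Programming Study*, 25, 1985.

[17] J. W. Stallrich, H. K. Young, M. L. Weese, B. J. Smucker, and D. J. Edwards. An optimal design framework for lasso sign recovery. arXiv:2303.16843.

[18] A. Tietäväinen. Bounds for binary codes just outside the Plotkin range. *Inform. and Control*, 47, 1980.

[19] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy recovery of sparsity. arXiv:math/0605740.
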